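# Kolmogorov entropy and the cost of optimal control of Volterra integral equations with time-analytic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to solve, to accuracy $\varepsilon$, an optimal control problem for a scalar Volterra integral equation with bounded Lipschitz data. Suppose that all $t$-derivatives of the kernel have a common bound, as in Belbas's approximation scheme. We then compute the optimal cost and an $\varepsilon$-optimal control in time $\exp\big((\tfrac12+o(1))\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$. The constant $\tfrac12$ cannot be lowered, even for the single equation $x(t)=\int_0^te^{-tu(s)}ds$, unless satisfiability of Boolean formulas with $v$ variables and size $2^{o(\sqrt v)}$ is decidable in time $O(2^{cv})$ for some $c<1$. More generally, we treat kernel classes defined by regular, at least geometric, decay of the Chebyshev coefficients in $t$. The running time is $\exp((1+o(1))H(\varepsilon))$, where $H$ is the Kolmogorov entropy of the corresponding class of functions of $t$, and this exponent is optimal under the same condition.

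## 1. Introduction and statement of the problem.

Consider the controlled Volterra equation

$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds,\quad 0\le t\le1, \qquad\text{--- (1.1)}$$

with measurable controls $u:[0,1]\to[0,1]$, and let $J^*$ be the infimum of

$$J(u):=\int_0^1F(t,x(t),u(t))\,dt+F_0(x(1)). \qquad\text{--- (1.2)}$$

Belbas [B1] replaces $f$ by its Taylor polynomial of degree $N$ in $t$, and applies dynamic programming to the resulting $N+1$ ordinary differential equations. Write $L:=\ln(1/\varepsilon)$. When the $t$-derivatives of $f$ have a common bound, his estimates give accuracy $\varepsilon$ with $N\sim L/\ln L$. We ask how far the work required by this scheme can be reduced, allowing any algorithm at all.

Fix an integer $M\ge1$, and let the state variable range over $X=[-3M,3M]$. We assume that $x_0,f,F,F_0$ are bounded by $M$ and $M$-Lipschitz in each variable, with $(t,s)\in[0,1]^2$. Every trajectory then stays in $[-2M,2M]$ and is $3M$-Lipschitz. The regularity in $s$ and $u$, and that of $x_0$ and $F$ in $t$, is additional to [B1]. It allows the data to be given by finite tables.

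Let $T_k$ be the Chebyshev polynomials of $[0,1]$. We assume that

$$f(t,s,x,u)=\sum_{k\ge0}c_k(s,x,u)T_k(t),\qquad |c_k|\le Ma_k. \qquad\text{--- (1.3)}$$

The $a_k$ are fixed positive rationals, computable in time polynomial in $k$, with

$$a_0=1>a_1\ge a_2^{1/2}\ge a_3^{1/3}\ge\cdots. \qquad\text{--- (1.4)}$$

We set

$$H(\varepsilon):=\sum_{k\ge0}\ln^+(a_k/\varepsilon). \qquad\text{--- (1.5)}$$

Up to a factor $1+o(1)$, this is the Kolmogorov $\varepsilon$-entropy in $C[0,1]$ of the functions of $t$ allowed by (1.3); see [KT] for estimates of this type. Our proofs use only the definition (1.5). There are two main examples.

(I) Suppose that $|\partial_t^kf|\le MR^k$ for all $k$, with $R$ a positive integer. This covers the condition of [B1] on any fixed horizon, after rescaling time. The standard bound $|c_k|\le2\sup|\partial_t^kf|/(4^kk!)$ gives (1.3) with $a_k=\min\{2^{-k},R^k/k!\}$ and a larger $M$. By Stirling's formula, $H(\varepsilon)\sim L^2/(2\ln L)$.

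(II) Suppose that $f$ is holomorphic in $t$, and uniformly bounded, in the Bernstein ellipse of $[0,1]$ with rational parameter $\rho>1$. We may take $a_k=\rho^{-k}$, and $H(\varepsilon)\sim L^2/(2\ln\rho)$.

An algorithm receives $\varepsilon$, which we take to be a power of 2. It also receives tables of the data on a grid of mesh $\varepsilon^2$, with entries of $O(L)$ bits accurate to $\varepsilon^2$. Time is worst-case time on a random access machine with logarithmic cost. Constants may depend on $M$ and $(a_k)$.

In section 2 we find $J^*$ to within $\varepsilon$, together with an $\varepsilon$-optimal control, in time

$$\exp\big((1+o(1))H(\varepsilon)\big). \qquad\text{--- (1.6)}$$

In sections 3 and 4 we show that no algorithm finds $J^*$ to within $\varepsilon$ in time $O(\exp(cH(\varepsilon)))$ with $c<1$, provided that the following hypothesis holds. A formula is a tree of binary $\wedge$ and $\vee$ gates with literals at the leaves, and its size is the number of leaves.

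**(S)** *There is no $c<1$ such that, for every bound $S(v)=2^{o(\sqrt v)}$, satisfiability of formulas with $v$ variables and size at most $S(v)$ is decidable in time $O(2^{cv})$.*

The lower bound holds for one fixed equation in each class, with only $F$ varying. In case (I) the equation is $x(t)=\int_0^te^{-tu(s)}ds$.

Some hypothesis is needed, since the time would be polynomial in $1/\varepsilon$ if $\mathrm P=\mathrm{NP}$ (Remark 2.1). Hypothesis (S) follows from the hypothesis NC-SETH of [AHVW]. We do not assume the exponential time hypothesis or its strong form, whose refutation was recently announced ([C, O]; see [KPSXZ]). Those hypotheses concern conjunctions of clauses of bounded width. We know of no algorithm contradicting (S).

Earlier work on dynamic programming for Volterra equations either parametrizes the value function by the whole control history [B2], or constructs finite-dimensional approximations [B1, AMP, PoT]. The complexity of uncontrolled Volterra equations is studied in [K]. Lower bounds that count evaluations of the data, as in [CT], can give only a power of $1/\varepsilon$ here. The transfer of discrete hardness to continuous control problems appears in [PaT]. We know of no earlier determination of the leading constant in the exponent for (1.1), (1.2).

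A direct implementation of [B1] does not reach (1.6). A grid of mesh $\varepsilon$ in $N+1$ coordinates already has $\exp((2+o(1))H(\varepsilon))$ nodes. Fitting the grid to the sizes $a_k$ halves this exponent. However, a rounding error is then made at each of about $1/\varepsilon$ time steps, and refining the mesh by a power of $\varepsilon$ raises the exponent again.

We therefore round increments over dyadic intervals, with a precision proportional to their length. On a short interval, the influence of the past is described by a few Taylor coefficients, as in the fast multipole method [GR]. With these coefficients fixed, the dynamic programming step becomes a sum of sets. Such sums can be computed by the fast Fourier transform, as in algorithms for Subset Sum [KX].

## 2. Derivation of the algorithm.

We write $\|\cdot\|$ for the supremum norm. We shall use two standard facts. The Chebyshev coefficients of $p$ are at most $2\|p\|$ in absolute value. For a polynomial of degree at most $n$ on an interval of length $l$, Markov's inequality gives $\|p'\|\le2n^2\|p\|/l$.

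Set $n(\varepsilon):=\max\{k:a_k\ge\varepsilon\}$.

<u>Lemma 2.1.</u> As $\varepsilon\to0$, the number $n=n(\varepsilon)$ tends to infinity, and

$$n=O(L),\qquad\sum_{k>n}a_k=O(\varepsilon),\qquad nL/2\le H(\varepsilon)\le(n+1)L.$$

For $1\le K\le1/\varepsilon$, we have $n(\varepsilon/K)\le2n+1$ and $H(\varepsilon/K)\le H(\varepsilon)+(2n+2)\ln K$.

<u>Proof:</u> By (1.4), $0<a_{k+1}\le a_1a_k$. This gives the assertions about $n$ and the tail. For $k\le n$ we have $\varepsilon^{k/n}\le a_k\le1$, and summation gives the bounds on $H(\varepsilon)$. For $k\ge2n+2$ we have $a_k\le a_{n+1}^2<\varepsilon^2$, which gives the last two bounds. ///

In particular $L=o(H(\varepsilon))$, so powers of $1/\varepsilon$ are negligible in (1.6).

Let $\eta$ be the largest power of 2 not exceeding $\varepsilon/L^3$. Set $\Delta=\eta^3$ and $t_i=i\Delta$. A *step control* has a constant value $u_i\in\{0,\eta,\dots,1-\eta\}$ on each $[t_i,t_{i+1})$.

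<u>Lemma 2.2.</u> The minimum of $J$ over step controls is $J^*+O(\eta)$. Suppose that $u$ is a step control and that $\hat x_0,\dots,\hat x_{1/\Delta}\in X$ satisfy

$$\Big|\hat x_i-x_0(t_i)-\Delta\sum_{j<i}f(t_i,t_j,\hat x_j,u_j)\Big|\le e. \qquad\text{--- (2.1)}$$

Then $J(u)=\Delta\sum_{i<1/\Delta}F(t_i,\hat x_i,u_i)+F_0(\hat x_{1/\Delta})+O(e+\Delta)$.

<u>Proof:</u> Let $u$ be any control, with trajectory $x$, and round it to the $1/\eta$ permitted values. On each interval $[l\eta,(l+1)\eta]$, choose a step control $\tilde u$ that spends the same time at each value as the rounded control, up to $\Delta$. For every bounded Lipschitz function $\varphi$,

$$\int_0^t[\varphi(s,u(s))-\varphi(s,\tilde u(s))]\,ds=O(\eta),$$

because each complete interval contributes $O(\eta^2+\Delta/\eta)=O(\eta^2)$ and the incomplete one contributes $O(\eta)$. Apply this to $f(t,s,x(s),\cdot)$ and to $F(s,x(s),\cdot)$. Gronwall's inequality gives $J(\tilde u)=J(u)+O(\eta)$.

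For a step control, the true values $x(t_i)$ satisfy (2.1) with an error $O(\Delta)$. The discrete Gronwall inequality gives $\hat x_i-x(t_i)=O(e+\Delta)$, and the second assertion follows. ///

For the rest of this section, put

$$n=n(\eta),\qquad d=\log_2(1/\Delta),\qquad q=2\lceil\sqrt n\,\rceil,$$

and let $h$ be the largest power of 2 with $h^{q/2}\le\eta$. Then $\ln(1/h)$ is of order $L/\sqrt n$, which is at least a constant times $\sqrt L$. Thus $2n^2h\le h^{1/2}$ for small $\varepsilon$.

A *block* is a half-open dyadic interval $I\subset[0,1)$ with $\Delta\le|I|\le h$. It is *long* if $|I|=h$. For $z=(z_0,\dots,z_n,z_*)\in\mathbb R^{n+2}$, set $p_z=\sum_{k\le n}z_kT_k$. The coordinate $z_*$ will record cost, and we put $a_*=1$. Let $[z]_I$ be a nearest point of $\eta|I|\mathbb Z^{n+2}$, with a fixed rule for ties.

For a long block $B=[b,b+h)$, expand $p_z$ in powers of $(t-b)/h$, keep the first $q$ terms, and round their coefficients to $\eta\mathbb Z$. Call the result $\Lambda_B(z)$. By Markov's inequality, $h^r\|p_z^{(r)}\|\le h^{r/2}\|p_z\|$. Hence the coefficients of $\Lambda_B(z)$ are at most $\|p_z\|+\eta$ in absolute value, and

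$$|\Lambda_B(z)-p_z|\le\eta\,(q+\|p_z\|)\quad\text{on }B. \qquad\text{--- (2.2)}$$

Given a step control, we assign to each block an *input* polynomial $y_I$ and an *output* vector $z_I$. We proceed from left to right by three rules.

(R1) If $B$ is long, then $y_B=\Lambda_B(Z_B)$, where $Z_B$ is the sum of the outputs of the earlier long blocks.

(R2) If $I\subset B$ has left half $I'$ and right half $I''$, then

$$y_{I'}=y_I,\qquad y_{I''}=y_I+\Lambda_B(z_{I'}),\qquad z_I=[z_{I'}+z_{I''}]_I.$$

(R3) If $I=[t_i,t_{i+1})$, let $\hat x_i$ be the point of $X$ nearest to $x_0(t_i)+y_I(t_i)$. The output $z_I$ is a point of $\eta\Delta\mathbb Z^{n+2}$ within $\eta\Delta$, in each coordinate, of $\Delta\cdot(c_0,\dots,c_n,F)(t_i,\hat x_i,u_i)$.

Values of the data are read from the nearest table entry, with error $O(\varepsilon^2)=o(\eta)$. The $c_k$ are found by quadrature. Thus (R3) is carried out by a fixed procedure in time $\eta^{-O(1)}$.

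Finally, let $Z$ be the sum of the outputs of all long blocks. Let $\hat x_{1/\Delta}$ be the point of $X$ nearest to $x_0(1)+p_Z(1)$, and set $\hat J(u)=Z_*+F_0(\hat x_{1/\Delta})$.

<u>Lemma 2.3.</u> Uniformly over step controls, $\hat J(u)=J(u)+O(\varepsilon/L)$. All inputs, and all the polynomials $\Lambda_B(z)$ that occur, have coefficients $O(1)$.

<u>Proof:</u> A rounding in (R2) adds at most $\eta|I|$ to the errors of the two halves. By induction, each coordinate of $z_I$ is within $(d+1)\eta|I|$ of that of

$$\Delta\sum_{t_j\in I}(c_0,\dots,c_n,F)(t_j,\hat x_j,u_j).$$

Consequently

$$|z_{I,k}|\le|I|\,(Ma_k+(d+1)\eta),\qquad\|p_{z_I}\|=O(|I|). \qquad\text{--- (2.3)}$$

The same statements hold for $Z_B$ and $Z$, with $[0,b)$ and $[0,1)$ in place of $I$.

The input of a block starting at $t_i$ is a sum of at most $d+1$ terms $\Lambda_B(z)$, whose intervals partition $[0,t_i)$. This proves the bound on the coefficients. By (2.2) and Lemma 2.1, the value of this input at $t_i$ is

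$$\Delta\sum_{j<i}f(t_i,t_j,\hat x_j,u_j)+O(dq\eta+nd\eta+\eta).$$

The number $x_0(t_i)+\Delta\sum_{j<i}f(t_i,t_j,\hat x_j,u_j)$ lies in $X$, so projection onto $X$ does not increase the error. Thus (2.1) holds with $e=O(L^2\eta)=O(\varepsilon/L)$. The same estimate for $p_Z(1)$ gives (2.1) at the final time. Also $Z_*$ is within $(d+1)\eta$ of $\Delta\sum_iF(t_i,\hat x_i,u_i)$. Lemma 2.2 completes the proof. ///

We can now prove the upper bound.

<u>Theorem 2.1.</u> Under the assumptions of section 1 on the data, a deterministic algorithm finds $J^*$ to within $\varepsilon$, and a control with $J(u)\le J^*+\varepsilon$, for all sufficiently small $\varepsilon$, in time

$$\exp\Big(H(\varepsilon)+O\big(L\sqrt{n(\varepsilon)}\big)\Big)=\exp\big((1+o(1))H(\varepsilon)\big).$$

<u>Proof:</u> By Lemmas 2.2 and 2.3, it suffices to minimize $\hat J$ exactly. The output of a block depends only on its input and on the control inside it. Let $\mathcal O(I,y)$ be the set of possible outputs of $I$ with input $y$, and let $\mathcal Z_B$ be the set of possible values of $Z_B$. Controls on disjoint blocks can be chosen independently. Therefore

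$$\mathcal O(I,y)=\bigcup_\xi\Big[\{z\in\mathcal O(I',y):\Lambda_B(z)=\xi\}+\mathcal O(I'',y+\xi)\Big]_I, \qquad\text{--- (2.4)}$$

$$\mathcal Z_{B+h}=\bigcup_\xi\Big(\{z\in\mathcal Z_B:\Lambda_B(z)=\xi\}+\mathcal O(B,\xi)\Big). \qquad\text{--- (2.5)}$$

The recursion (2.5) starts from $\{0\}$ and ends with all possible values of $Z$.

We evaluate these equations and store the results, using only those $\xi$ for which the first summand is nonempty. Every pair $(I,y)$ that is visited then arises from some step control. By Lemma 2.3, for each block the number of values of $y$, or of $\xi$, is at most

$$Y=(C/\eta)^q=\exp(O(L\sqrt n)).$$

So $O(Y^2/\Delta)$ sums of sets are required.

Measure outputs of $I$ in units of $\eta|I|$, and the totals $Z_B$ in units of $\eta h$. By (2.3) and $a_k\ge\eta$, all our sets lie in the integer box $|z_k|\le(M+d+1)a_k/(\eta h)$, $k=0,\dots,n,*$. By Lemma 2.1, its cardinality $W$ satisfies

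$$\ln W\le H(\eta)+\ln(1/\eta)+O(n\ln(L/h))=H(\varepsilon)+O(L\sqrt n).$$

To add two subsets of the box, shift them to have nonnegative coordinates. Encode their points as exponents in mixed radix, with each radix twice the number of points on the corresponding side. There are no carries, so the sum is the support of the product of two polynomials of degree at most $2^{n+2}W$. Fast multiplication finds it in time $2^nWL^{O(1)}$. The selections and roundings in (2.4), (2.5) fit in the same bound. The total time is $2^nWY^2\eta^{-O(1)}$, which has the stated form by Lemma 2.1.

We choose the best $Z$ and trace the recursions backwards to obtain a control. In (2.4), it suffices to scan the left outputs and the at most $3^{n+2}$ possible sums before rounding, and to look up the difference. The treatment of (2.5) is the same, without rounding. This stays within the time bound. ///

<u>Remark 2.1.</u> A step control has $\varepsilon^{-O(1)}$ bits, and $\hat J$ can be evaluated in time $\varepsilon^{-O(1)}$. An unconditional superpolynomial lower bound in $1/\varepsilon$ would therefore imply $\mathrm P\ne\mathrm{NP}$. ///

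## 3. Encoding of lattice paths in a control problem.

From now on the dynamics and the terminal cost are

$$x(t)=\int_0^tg(t,u(s))\,ds,\qquad F_0=0, \qquad\text{--- (3.1)}$$

where $|g|\le1$ and $g$ is 1-Lipschitz in each variable. Write $g_\vartheta(t)=g(t,\vartheta)-g(t,0)$. The *mass* of a combination $\sum_\vartheta\nu_\vartheta g_\vartheta$ is $\sum_\vartheta|\nu_\vartheta|$.

A *path* is a sequence $b_0=0,b_1,\dots,b_m$ with $b_j-b_{j-1}\in\{0,1\}$. We shall design a cost that forces the coarse value of the state to follow a path. At each point of the path, the control must add a prescribed small function to the future trajectory.

Suppose that we are given a large integer $K$ and the following objects:

(G1) a set $\Theta\subset(0,1]$ of at most $K$ points, and $\theta\in(0,1]$ such that $w:=g_\theta$ satisfies $|w|\ge K^{-2}$ on $[1/K,1]$;

(G2) an integer $1\le m\le K$ and, for $1\le j\le m$ and $0\le i\le j$, a combination $P_{j,i}=\sum_{\vartheta\in\Theta}\nu_{j,i,\vartheta}\,g_\vartheta$ of mass at most $K^{-8}$.

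For a path $b$, set $P_b=\sum_{j=1}^mP_{j,b_j}$.

<u>Lemma 3.1.</u> If $K$ exceeds a constant depending only on $M$, there is a cost $F$ with values in $[0,1]$, 1-Lipschitz in each variable, with these properties.

(i) If $P_b\equiv0$ for some path, then $J^*=0$.

(ii) If $0<\delta\le K^{-8}$ and some control has $J(u)\le K^{-8}\delta$, then there are a path $b$ and a real $\lambda$ such that $\int_{3/K}^1|\lambda w+P_b|\,dt\le2\delta$.

<u>Proof:</u> Put $h=1/(4K^2)$. Starting at time $1/K$, lay out $m$ consecutive stages, each made of four intervals of length $h$. Let $A_j$ and $W_j$ be the second and fourth intervals of stage $j$. All stages end by time $2/K$. Set

$$\chi(t)=\min\Big\{1,\ \tfrac{10}{h}\operatorname{dist}\big(t,\textstyle\bigcup_jA_j\big)\Big\}.$$

The set $\{\chi<1\}$ consists of one interval of length $1.2h$ in each stage, lying before $W_j$. Let $\psi$ be 0 on $[0,2/K]$, 1 on $[3/K,1]$, and linear in between.

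Define $\varphi_{j,i}$ on $W_j$ as follows. It rises from 0 to 1 with slope $4/h$, pausing at each level $\vartheta\in\Theta$ for a time $h/(4K)+\nu_{j,i,\vartheta}$. It then falls to 0 with slope $-4/h$ and stays there. The pauses have positive length, and the excursion lasts at most $3h/4+K^{-8}<h$.

Define $\varphi$ in the same way on every $W_j$ with all $\nu$ equal to 0, and put $\varphi=0$ elsewhere. Corresponding corners of $\varphi_{j,i}$ and $\varphi$ are at most $K^{-8}$ apart in time. The two functions have the same ramps, and extra time at a level $\vartheta$ is taken from the level 0. Hence

$$|\varphi_{j,i}-\varphi|\le16K^{-6},\qquad\int_{W_j}[g(t,\varphi_{j,i}(s))-g(t,\varphi(s))]\,ds=P_{j,i}(t). \qquad\text{--- (3.2)}$$

Let $\bar x$ be the trajectory of the control $\varphi$, and set

$$r=r(t,x):=\frac{x-\bar x(t)}{h\,w(\max\{t,1/K\})}.$$

For $t\in W_j$, let $\kappa(t,r)=\varphi_{j,i}(t)$ when $|r-i|\le1/3$ and $0\le i\le j$. Extend $\kappa$ linearly in $r$ between these intervals and as a constant beyond them. For all other $t$, let $\kappa=0$. Write $\langle r\rangle$ for the distance from $r$ to $\mathbb Z$, and define

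$$G=\min\{|u-\kappa(t,r)|,\ |u-\theta|+\chi(t)\}+\chi(t)\big(\langle r\rangle-\tfrac1{10}\big)^++\psi(t)\langle r\rangle. \qquad\text{--- (3.3)}$$

We have $0\le G\le2$. The function $r$ is $O(K^6)$-Lipschitz on $[0,1]\times X$. The function $\kappa$ is $O(K^2)$-Lipschitz in $t$ and $O(1)$-Lipschitz in $r$. Thus $G$ is $O(K^6)$-Lipschitz, and $F:=K^{-8}G$ has the required bounds.

To prove (i), take $u=\theta$ on $A_j$ whenever $b_j-b_{j-1}=1$, take $u=\varphi_{j,b_j}$ on $W_j$, and take $u=0$ elsewhere. Let $p(t)$ be the time spent in the selected intervals $A_j$ up to $t$. By (3.2), $|x-\bar x-pw|\le16K^{-6}$. Also $x=\bar x$ before time $1/K$. Hence $|r-p/h|\le1/100$ throughout.

Outside the intervals $A_j$, the number $p/h$ is an integer, and it equals $b_j$ on $W_j$. So the first two terms of (3.3) vanish. For $t\ge2/K$ we have $x-\bar x=b_mhw+P_b=b_mhw$, so the third term vanishes too.

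To prove (ii), suppose that $\int_0^1G\,dt\le\delta$ along a control $u$, and write $r(t)=r(t,x(t))$. Let $\Omega$ be the set of times at which the second entry of the minimum in (3.3) is strictly smaller than the first. Since $|u-\kappa|\le1$, we have $\Omega\subset\{\chi<1\}$, and so $\kappa=0$ on $\Omega$.

The control equal to $\theta$ on $\Omega$ and to $\kappa(t,r(t))$ elsewhere is within $\delta$ of $u$ in $L^1$. With $p(t)=|\Omega\cap[0,t]|$, it follows that

$$x(t)-\bar x(t)=p(t)w(t)+\int_0^t[g(t,\kappa(s,r(s)))-g(t,\varphi(s))]\,ds+e(t),\quad|e|\le\delta. \qquad\text{--- (3.4)}$$

We always have $|\kappa-\varphi|\le16K^{-6}$. Therefore, for $t\ge1/K$,

$$|r(t)-p(t)/h|\le4K^4(16K^{-6}+K^{-8})\le0.01.$$

On $W_j$ the function $p$ has a constant value $p_j$, and $\chi=1$. Since $\delta<h/10$, the second term of (3.3) forces $\langle r(t)\rangle\le0.2$ somewhere in $W_j$. Thus $|p_j/h-b_j|\le0.21$ for an integer $b_j$, and $|r-b_j|\le0.22$ on all of $W_j$.

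Put $p_0=b_0=0$. From $0\le p_j-p_{j-1}\le1.2h$ we obtain $-0.42\le b_j-b_{j-1}\le1.62$. So $b$ is a path, and $\kappa=\varphi_{j,b_j}$ on $W_j$.

For $t\ge3/K$, the integral in (3.4) is therefore exactly $P_b(t)$. Moreover $p(t)=p_m$ and $|r(t)-b_m|\le0.22$. Since $h|w|\le1$,

$$\langle r(t)\rangle=|r(t)-b_m|\ge|(p_m-b_mh)w(t)+P_b(t)|-\delta.$$

Integrating, and using the third term of (3.3), proves (ii). ///

Next we show that a single equation can store almost all of the entropy of its class. We use one of two kernels.

(A) The sequence $(a_k)$ is that of example (I), and $g(t,u)=e^{-tu}$.

(B) The sequence $(a_k)$ is any sequence allowed in section 1, and

$$g(t,u)=\sum_{k\ge0}a_k\,(\mu_k-|u-\theta_k|)^+\,T_k(t),\qquad\theta_k=\frac1{k+1},\quad\mu_k=\frac1{2(k+1)(k+2)}.$$

Both kernels are bounded by 1, are 1-Lipschitz in each variable, and satisfy (1.3) with $M=1$. For (A), all $t$-derivatives are bounded by 1. For (B), at most one term is nonzero for each $u$, and $\mu_k\|T_k'\|\le1$.

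<u>Lemma 3.2.</u> Consider case (A) or (B). Let the integer $V$ tend to infinity, and let $K$ be a power of 2 with $K\ge V^2$ and $\ln K=o(\sqrt V)$. In time polynomial in $K$, one can compute rational $\Theta,\theta$ satisfying (G1), an integer $n=O(\sqrt V)$, positive integers $Q_1,\dots,Q_n$, rational combinations $E_1,\dots,E_n$ of the $g_\vartheta$ with $\vartheta\in\Theta$, and a power of two $\delta\le K^{-8}$, such that:

(a) $Q_1\cdots Q_{n-1}\ge2^V$;

(b) $\sum_kQ_k\operatorname{mass}(E_k)\le K^{-8}$;

(c) $\int_{3/K}^1|\lambda w+\sum_kz_kE_k|\,dt>2\delta$ for all $\lambda\in\mathbb R$ and $z\in\mathbb Z^n\setminus\{0\}$;

(d) the number $\varepsilon:=K^{-8}\delta/4$ satisfies $H(\varepsilon)\le(1+o(1))V\ln2$.

<u>Proof:</u> *Case (A).* Let $N$ be the least positive integer with $N^{(N-1)(N-2)/2}\ge2^V$. Then $\frac12N^2\ln N\sim V\ln2$. Take $n=N-1$, $\Theta=\{1/N,2/N,\dots,1\}$ and $\theta=1/N$. Then $w=e^{-t/N}-1$ and $|w|\ge t/(2N)$, which gives (G1). Set

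$$\gamma=K^{-8}(4N)^{-N},\qquad Q_k=N^{N-1-k},\qquad E_k=\gamma\,(Nw)^{k+1}.$$

Property (a) holds by the choice of $N$. For $1\le l\le N$, the binomial formula gives

$$w^l=\sum_{i=1}^l(-1)^{l-i}\binom li\,g_{i/N},$$

which has mass at most $2^l$. The sum in (b) is thus at most $\gamma N^N2^{N+1}\le K^{-8}$.

For (c), substitute $y=-Nw(t)$. We have $0<y'\le1$, and the image of $[3/K,1]$ contains $[\frac14,\frac12]$. The integrand is $\gamma|\pi(y)|$, where $\pi$ has degree at most $N$ and some coefficient of modulus at least 1.

By the three-term recurrence in the variable $8y-3$, the absolute values of the coefficients of the $j$-th Chebyshev polynomial of $[\frac14,\frac12]$ sum to at most $23^j$. Expanding $\pi$ in these polynomials gives $1\le3\cdot23^N\|\pi\|$, with the norm taken on that interval. By Markov's inequality, $|\pi|\ge\|\pi\|/2$ on a subinterval of length $1/(16N^2)$. So the integral in (c) is at least $\gamma/(96N^2\,23^N)$. For large $N$, (c) holds with $\delta$ the largest power of 2 not exceeding $\gamma\,32^{-N}$.

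Finally, $L=N\ln N+O(N+\ln K)\sim N\ln N$. Hence $H(\varepsilon)\sim L^2/(2\ln L)\sim\frac12N^2\ln N$, which is (d).

*Case (B).* For $\gamma=2^{-\ell}$, put $n=n(\gamma)$ and $Q_k=\lceil a_k/\gamma\rceil$. Choose the least positive integer $\ell$ for which (a) holds. By Lemma 2.1,

$$\ln(Q_1\cdots Q_{n-1})=H(\gamma)+O(\ell),\qquad H(\gamma)-H(2\gamma)=O(\ell),\qquad\ell=o(H(\gamma)).$$

Minimality of $\ell$ gives $H(\gamma)\sim V\ln2$. Since $H(\gamma)$ is of order $n\ell$ and $n=O(\ell)$, we have $n=O(\sqrt V)$ and $\sqrt V=O(\ell)$.

Take $\theta=1$, so that $w\equiv1/4$, and take $\Theta=\{\theta_1,\dots,\theta_n\}$. Set

$$E_k=\gamma K^{-9}T_k=\frac{\gamma K^{-9}}{a_k\mu_k}\,g_{\theta_k},\qquad\delta=\gamma K^{-10}.$$

Since $Q_k\le2a_k/\gamma$, the sum in (b) is $O(n^3K^{-9})$, which is at most $K^{-8}$.

The integrand in (c) is $\gamma K^{-9}|\pi|$, where $\pi$ has degree at most $n$ and a nonzero integer Chebyshev coefficient. Thus $\|\pi\|\ge1/2$ on $[0,1]$. By Markov's inequality, $|\pi|\ge1/4$ on an interval of length $1/(4n^2)$, at least half of which lies in $[3/K,1]$. Since $1/(32n^2)>2/K$, we obtain (c). Lemma 2.1 gives $H(\varepsilon)\le H(\gamma)+O(n\ln K)=H(\gamma)+o(V)$, which is (d). ///

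## 4. Connection between Volterra control and the satisfiability of formulas.

The remaining question is whether a formula can be tested by a weighted path whose total weight has little more than one bit per variable. The answer is yes, even when each variable occurs many times.

We pass through the integer expressions of [SM], here with signed or vector leaves. An *expression* is a binary tree with the operations $+$ and $\cup$. A leaf denotes a one-point set, $+$ denotes the sum of sets, and $\cup$ denotes their union. The size is the number of leaves.

The consistency test in the next lemma is Behrend's convexity argument [Be]. It was used for the same purpose, for clauses of bounded width, in [ABHS].

<u>Lemma 4.1.</u> Fix an integer $D\ge2$. Given a formula with $v$ variables and size $S$, one can construct in polynomial time an expression over $\mathbb Z$ that contains 0 if and only if the formula is satisfiable. Its leaves have absolute value less than $2^V$, for an integer $V$ with $v\le V\le(1+5/D)v+O_D(\log 2S)$.

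<u>Proof:</u> Let $\beta=D\lceil\log_2(2S)\rceil$. Divide the variables into $\lceil v/(D\beta)\rceil$ groups of $D\beta$ variables, adding unused ones if necessary. An assignment to a group is a vector $z\in\{0,\dots,2^\beta-1\}^D$. There are at most $(4S)^{D^2}$ such vectors. Give each group its own $D+2$ coordinates, and put $\Gamma(z)=(1,z,|z|^2)$ in these coordinates, with the Euclidean norm.

Replace each literal by the union of the vectors $\Gamma(z)$ over the assignments to its group that make it true. Replace $\wedge$ by $+$ and $\vee$ by $\cup$. Finally, add for each group a summand consisting of all $-k\Gamma(z)$, with $0\le k\le S$ and $z$ arbitrary.

If the formula has a satisfying assignment, follow a true branch at each $\vee$ that is reached. Use that assignment at all the literals reached, and cancel the result with the final summands. This gives 0.

Conversely, suppose that some choice gives 0. Let $z_1,\dots,z_k$ be the assignments chosen at the literals of one group. The first coordinate shows that the final summand is $-k\Gamma(z)$ with the same $k$. The other coordinates give $\sum z_i=kz$ and $\sum|z_i|^2=k|z|^2$, whence $\sum|z_i-z|^2=0$. So one assignment makes all the chosen literals true, and it satisfies the formula.

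For a leaf, or an element of the set denoted by the expression, the $i$-th coordinate has absolute value less than $U_i$. Here $U_i$ is $2S$, $2S\cdot2^\beta$ or $2SD\cdot4^\beta$, according to the type of the coordinate. Apply to every leaf the additive map

$$(y_i)\mapsto\sum_iy_i\prod_{l<i}U_l.$$

On vectors with $|y_i|<U_i$ this map vanishes only at 0, as one sees from the first nonzero coordinate. Its absolute value on them is less than $\prod_iU_i$. Each group contributes to $\log_2\prod_iU_i$ the amount

$$(D+2)\beta+(D+2)\log_2(2S)+\log_2D\le(D+5)\beta.$$

We may therefore take $V=(D+5)\beta\lceil v/(D\beta)\rceil$. ///

<u>Lemma 4.2.</u> Let an expression over $\mathbb Z$ have size $s$. Let $Q_1,\dots,Q_n$ be positive integers, $n\ge2$, such that $Q_1\cdots Q_{n-1}$ exceeds the absolute value of every leaf. One can construct in polynomial time an integer $m=O(ns)$ and vectors $d(j,i)\in\mathbb Z^n$, for $1\le j\le m$ and $0\le i\le j$, with $|d_k(j,i)|\le Q_k$ and the following property. The expression contains 0 if and only if some path satisfies $\sum_{j=1}^md(j,b_j)=0$.

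<u>Proof:</u> Put $B_k=Q_1\cdots Q_{k-1}$, and let $e_k$ be the unit vectors of $\mathbb Z^n$. Write each leaf as $\pm\sum_{k<n}y_kB_k$ with $0\le y_k<Q_k$, and replace it by $\pm\sum_{k<n}y_ke_k$. For each $1\le k\le n-2$, add the summand

$$\{c\,(e_{k+1}-Q_ke_k):\ c\in\mathbb Z,\ |c|\le s\}.$$

The form $z\mapsto\sum_{k<n}z_kB_k$ vanishes on these summands. So if the new expression contains 0, the old one does too.

Conversely, suppose that some choice of leaves of the old expression sums to 0, and let $z_k$ be the sums of their signed digits. The numbers $c_k=B_{k+1}^{-1}\sum_{i\le k}z_iB_i$ are integers, because the remaining terms of the zero sum are divisible by $B_{k+1}$. They satisfy $|c_k|\le s$, $c_0=c_{n-1}=0$ and $z_k+c_{k-1}-Q_kc_k=0$. So the new expression contains 0. It has size $O(ns)$. We place one more leaf 0 in front of it as a first summand.

We now draw every subexpression as a subset of a square $\{0,\dots,\sigma\}^2$, with vector weights on its points. Consider the routes inside the drawing from $(0,0)$ to $(\sigma,\sigma)$, made of unit steps east and north. Their total weights will be exactly the elements of the subexpression.

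A leaf is one weighted point, with $\sigma=0$. Given drawings with sides $\sigma_1$ and $\sigma_2$, we combine them as follows, giving new points weight 0.

- For a sum, keep the first drawing, shift the second by $(\sigma_1+1,\sigma_1+1)$, and insert the point $(\sigma_1+1,\sigma_1)$. Every route traverses both drawings in turn.
- For a union, take $\sigma=\sigma_1+\sigma_2+2$. Shift the first drawing by $(0,\sigma_2+2)$ and the second by $(\sigma_1+2,0)$. Along the sides of the large square, join $(0,0)$ to their initial corners, and join their final corners to $(\sigma,\sigma)$. Once these two endpoints are removed, no unit step connects the two branches. Every route therefore traverses exactly one of the drawings.

The final side $\sigma$ is at most twice the size, and the origin has weight 0. Put $m=2\sigma$. Let $d(j,i)$ be the weight of the point $(j-i,i)$ if it belongs to the drawing, and $e_n$ otherwise. All weights in the drawing have last coordinate 0. So a path of total weight 0 stays in the drawing, and it must end at $(\sigma,\sigma)$. This proves the equivalence. ///

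We can now prove the lower bound.

<u>Theorem 4.1.</u> Fix a sequence $(a_k)$ and a kernel $g$ as in (A) or (B), and let $0<c<c'<1$. Suppose that an algorithm finds $J^*$ to within $\varepsilon$ in time $O(\exp(cH(\varepsilon)))$, for the system (3.1) and every running cost with values in $[0,1]$ that is 1-Lipschitz in each variable. Then, for every bound $S(v)=2^{o(\sqrt v)}$, satisfiability of formulas with $v$ variables and size at most $S(v)$ is decidable in time $O(2^{c'v})$. In particular, (S) is false.

<u>Proof:</u> Choose $D$ with $c(1+5/D)<c'$. Lemma 4.1 turns the formula into an expression of size $s=2^{o(\sqrt v)}$, with $v\le V\le(1+5/D+o(1))v$.

Let $K$ be the least power of 2 that is at least $sV^2$. Then $\ln K=o(\sqrt V)$, so Lemma 3.2 applies. By property (a), we can apply Lemma 4.2 with the resulting $Q_k$. For large $v$ it gives $m=O(s\sqrt V)\le K$. Set

$$P_{j,i}=\sum_{k=1}^nd_k(j,i)\,E_k.$$

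By property (b), these functions satisfy (G2). Let $F$ be the cost of Lemma 3.1.

If the formula is satisfiable, some path has total weight 0. Then $P_b\equiv0$ and $J^*=0$.

If it is not satisfiable, every path has $P_b=\sum_kz_kE_k$ with $z\in\mathbb Z^n\setminus\{0\}$. Property (c) and Lemma 3.1(ii) show that every control has $J(u)>K^{-8}\delta=4\varepsilon$. Thus one computation of $J^*$ to within $\varepsilon$ decides satisfiability.

The tables of $g$ and $F$ are obtained from their explicit definitions, with Riemann sums for $\bar x$, in time $(K/\varepsilon)^{O(1)}$. This is $2^{o(v)}$, because $L=o(H(\varepsilon))$ and $H(\varepsilon)=O(v)$. By property (d), the assumed algorithm takes time at most

$$2^{(c+o(1))V}\le2^{(c(1+5/D)+o(1))v}=O(2^{c'v}).$$

///

<u>Corollary 4.1.</u> Assume (S). For each class of problems in section 1, the infimum of the constants $c$ for which $J^*$ can be found to within $\varepsilon$ in time $O(\exp(cH(\varepsilon)))$ equals 1. In particular, the bounds

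$$\exp\Big(\big(\tfrac12+o(1)\big)\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)\ \text{ in case (I)},\qquad\exp\Big(\big(\tfrac12+o(1)\big)\frac{\ln^2(1/\varepsilon)}{\ln\rho}\Big)\ \text{ in case (II)}$$

are attained, and $\frac12$ cannot be replaced by a smaller constant in either.

<u>Proof:</u> Combine Theorems 2.1 and 4.1. The kernel (A) belongs to case (I). The kernel (B) with $a_k=\rho^{-k}$ belongs to case (II), because $|T_k|\le\rho^k$ in the ellipse. ///

<u>Remark 4.1.</u> The reduction makes one call to the algorithm, so Theorem 4.1 also holds when both algorithms are randomized with bounded error. It preserves $c$ up to an arbitrarily small loss. Hence, if (S) is assumed only for $c<c_0$, where $0<c_0\le1$, the infimum in Corollary 4.1 still lies between $c_0$ and 1. ///
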